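\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{P}}

\title{On the optima of Quadratic Unconstrained Binary Optimization with independent random coefficients: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quadratic Unconstrained Binary Optimization (QUBO) asks for the extreme values of
$H(J,\eta)=N^{-1/2}\sum_{i,j}J_{i,j}\eta_i\eta_j$ over $\eta\in\{0,1\}^N$.
For independent couplings $J_{i,j}$ of mean zero and variance one, Isopi, Scoppola and Troiani studied the concentration of the optima per particle and the universality of their expectations.

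We give a short, self-contained proof of their concentration theorem. It rests on one elementary inequality: in the convex order, the centered optimum is dominated by the energy of the single configuration $\eta=(1,\dots,1)$, which is a sum of independent variables. Three choices of the convex function give convergence in probability, almost sure convergence when third moments are bounded, and Gaussian tails when the couplings are strictly subgaussian. A fourth choice removes the third moment assumption when the couplings have one fixed law. We also shorten the Lindeberg--Chatterjee proof of universality to a single estimate, which gives convergence when the squared couplings are uniformly integrable and the rate $N^{-1/6}$ when third moments are bounded. The original statements need two corrections, a prefactor in the tail bound and a uniformity assumption in the universality theorem, and we show by examples that they fail otherwise.
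\end{abstract}

\section{Introduction}\label{sec:introduction}

A real $N\times N$ matrix $J$ determines the quadratic form
\begin{equation}\label{eq:H}
  H(J,\eta)=\frac{1}{\sqrt N}\sum_{1\le i,j\le N}J_{i,j}\eta_i\eta_j,
  \qquad \eta\in\{0,1\}^N .
\end{equation}
In statistical mechanics, \eqref{eq:H} is the energy of a lattice gas in which $\eta_i$ records whether site $i$ is occupied. In combinatorial optimization it is the objective function of QUBO. When $J$ is random there are two basic questions about the optima of $H/N$. One is whether they are close to their expectations (self-averaging). The other is whether, for large $N$, these expectations are insensitive to the law of $J$ (universality).

Both questions were first studied for the Sherrington--Kirkpatrick model, where $\eta\in\{-1,1\}^N$. Carmona and Hu \cite{CH} answered them for couplings with a finite third moment. Chatterjee \cite{Cha} obtained universality under a Lindeberg-type condition, by replacing the couplings one at a time in the free energy. For the lattice gas, the Gaussian case was treated in \cite{Pan,ST} and general independent couplings by Isopi, Scoppola and Troiani \cite[Theorems 2.2 and 2.3]{IST}. These two theorems are the subject of this note.

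The self-averaging theorem of \cite{IST} has three parts, and its proof imports a different inequality for each: the Efron--Stein inequality, its moment version \cite{BBLM} and its exponential version \cite{BLM}. They are applied to the free energy, and the temperature is then sent to zero. The shortest alternative we know also treats the parts separately. It uses Efron--Stein for the variance, a martingale decomposition and Burkholder's inequality for the third moment \cite[Lemma 7]{CH}, and a martingale decomposition with symmetrization for the subgaussian tail \cite[Theorem 1]{Kon}.

Those arguments use only that the optimum is a Lipschitz function of each coupling. Since $\eta_i\eta_j\ge0$, it is also a \emph{monotone} function of each coupling. We show that the two properties together give
\begin{equation}\label{eq:intro}
  \E\,\varphi\Big(\max_\eta H(J,\eta)-\E\max_\eta H(J,\eta)\Big)
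  \le \E\,\varphi\big(H(J,\mathbf 1)\big),
  \qquad \mathbf 1=(1,\dots,1),
\end{equation}
for independent centered couplings and every convex $\varphi\ge0$. The proof consists of a supporting line and an induction. The three parts of the theorem are then the cases $\varphi(t)=t^2$, $|t|^3$ and $e^{st}$ of \eqref{eq:intro}. Neither the free energy nor any of the inequalities just listed is needed.

For a function of one variable, the comparison behind \eqref{eq:intro} is classical. It is a case of the crossing criterion of Karlin and Novikoff \cite{KN} and Ohlin \cite{Ohl}; see also the dispersive order in \cite[Section 3.B]{SS}. Extending a convex comparison one coordinate at a time is standard too (see \cite[Theorem 19]{DP} for a recent formulation), and comparison inequalities for separately Lipschitz functions appear in \cite{Ben,Pin}. Our contribution is the observation that the optimum of QUBO admits such a comparison with no loss, and that the whole self-averaging theorem follows from it.

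For universality we claim a shorter proof but no new method: as in \cite{IST}, the scheme is that of Lindeberg and Chatterjee \cite{Cha}. We differentiate only the scalar function $\log(A+Be^u)$ and make one choice of the temperature. There are no Gibbs averages, no truncation level to tune, and no separate cases for finite and infinite third moments.

Section~\ref{sec:main} contains the statements. Section~\ref{sec:examples} compares them with those of \cite{IST}, which are false as printed in two places. The proofs are in Section~\ref{sec:proofs} and do not depend on Section~\ref{sec:examples}.

\section{Main results}\label{sec:main}

Throughout, for each $N$, the couplings $J=\{J_{i,j}\}_{1\le i,j\le N}$ satisfy
\begin{equation}\label{eq:standing}
  \text{the $J_{i,j}$ are independent},\qquad \E J_{i,j}=0,\qquad \E J_{i,j}^2=1 .
\end{equation}
Their laws may depend on $i$, $j$ and $N$. Almost sure statements hold however the matrices for different $N$ are realized on one probability space. The optima per particle are
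\[
  m_{\max,N}(J)=\frac1N\max_\eta H(J,\eta),
  \qquad
  m_{\min,N}(J)=-\frac1N\min_\eta H(J,\eta).
\]

\begin{remark}
We have $m_{\min,N}(J)=m_{\max,N}(-J)$, and all our hypotheses are invariant under $J\mapsto-J$. We therefore state the results for $m_N:=m_{\max,N}$ only. Applied to $-J$, they give the results for the minimum.
\end{remark}

Write
\[
  \Delta_N=m_N(J)-\E\,m_N(J),
  \qquad
  S_N=\frac{H(J,\mathbf 1)}{N}=N^{-3/2}\sum_{i,j}J_{i,j}.
\]
The first result is self-averaging.

\begin{theorem}\label{thm:self}
Assume \eqref{eq:standing}. For every convex $\varphi:\R\to[0,\infty)$,
\begin{equation}\label{eq:domination}
  \E\,\varphi(\Delta_N)\le\E\,\varphi(S_N).
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\E\Delta_N^2\le1/N$. Hence $\Delta_N\to0$ in probability.
\item If $\E|J_{i,j}|^3\le\gamma<\infty$ for all $i,j$, then
\[
  \E|\Delta_N|^3\le3N^{-3/2}+\gamma N^{-5/2}.
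\]
Hence, if $\gamma$ does not depend on $N$, $\Delta_N\to0$ almost surely.
\item If the couplings are strictly subgaussian, meaning that $\E e^{sJ_{i,j}}\le e^{s^2/2}$ for all $s\in\R$, then for all $N$ and all $z>0$
\[
  \Prob(|\Delta_N|>z)\le2e^{-Nz^2/2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof_self}.

The second result is universality. We measure the tails of the couplings by
\[
  L_N(J)=\frac1{N^2}\sum_{i,j}
  \E\Big[J_{i,j}^2\min\Big(1,\frac{|J_{i,j}|}{\sqrt N}\Big)\Big]\in(0,1].
\]

\begin{theorem}\label{thm:univ}
If $J$ and $Y$ both satisfy \eqref{eq:standing}, then
\begin{equation}\label{eq:univ}
  \big|\E\,m_N(J)-\E\,m_N(Y)\big|\le\max\{L_N(J),L_N(Y)\}^{1/3}.
\end{equation}
In particular:
\begin{enumerate}[label=(\alph*)]
\item The difference tends to $0$ if $J$ satisfies
\begin{equation}\label{eq:ui}
  g(K):=\sup_{N,i,j}\E\big[J_{i,j}^2;\,|J_{i,j}|>K\big]\to0
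  \quad\text{as }K\to\infty,
\end{equation}
and so does $Y$. This holds when each matrix has identically distributed entries whose law does not depend on $N$.
\item If $\E|J_{i,j}|^3\le\gamma$ and $\E|Y_{i,j}|^3\le\gamma$ for all $i,j$, the difference is at most $\gamma^{1/3}N^{-1/6}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof_univ}.

Inequality \eqref{eq:domination} also shows that the third moment assumed in \cite[Theorem 2.2(b)]{IST} is unnecessary. This supplement is proved in Section~\ref{sec:proof_cor} and is not used elsewhere.

\begin{corollary}\label{cor:as}
Assume \eqref{eq:standing}, and suppose that the $J_{i,j}$ have a common law which does not depend on $N$. Then $\Delta_N\to0$ almost surely.
\end{corollary}

\section{Examples and comparison with the original statements}\label{sec:examples}

Theorems~\ref{thm:self} and~\ref{thm:univ} contain the theorems with the same numbers in \cite{IST}, apart from the two necessary corrections described in Sections~\ref{sec:exp} and~\ref{sec:ui}.

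\subsection{The exponential bound}\label{sec:exp}

For strictly subgaussian couplings, \cite[Theorem 2.2(c)]{IST} asserts that, for some $D>0$,
\begin{equation}\label{eq:printed}
  \Prob(|\Delta_N|>Nz)\le e^{-DNz}\qquad\text{for all }z>0.
\end{equation}
Theorem~\ref{thm:self}(c) bounds the left side by $\min\{1,2e^{-N^3z^2/2}\}$. This is at most $2e^{-Nz/2}$ for all $z>0$ (consider $Nz\ge1$ and $Nz<1$), and at most $e^{-Nz}$ for $z\ge3N^{-3/2}$. So \eqref{eq:printed} holds with a prefactor $2$, and holds as printed unless $z$ is very small.

The proof in \cite{IST} suggests that the event $\{|\Delta_N|>z\}$ was intended. For that event and any $z_0>0$, Theorem~\ref{thm:self}(c) gives the bound $e^{-DNz}$ with $D=z_0/4$ whenever $z\ge z_0$ and $N\ge3/z_0^2$.

In either reading, the bound without a prefactor can fail as $z\downarrow0$, for every $N$. Let $p=\pi/4$, and let $J_{i,j}$ equal $\pm p^{-1/2}$ with probability $p/2$ each and $0$ otherwise. The odd moments vanish and $\E J_{i,j}^{2k}=p^{1-k}\le3^{k-1}\le(2k-1)!!$ for $k\ge1$, so this law is strictly subgaussian. The variable $\sqrt p\,N^{3/2}m_N(J)$ takes integer values. Its mean is a polynomial in $p$ with rational coefficients, which is not constant because it vanishes at $p=0$ and is positive at $p=1$. As $\pi/4$ is transcendental, the mean is not an integer. Thus $\Prob(|\Delta_N|>t)=1$ for all small $t>0$.

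\subsection{Couplings with different laws}\label{sec:ui}

The first assertion of \cite[Theorem 2.3]{IST} is stated under \eqref{eq:standing} alone, but its proof uses \eqref{eq:ui}. When the laws vary with $(i,j)$, condition \eqref{eq:ui} is not automatic, and the assertion can fail.

Let $J_{i,j}=\pm ij$ with probability $1/(2i^2j^2)$ each, and $0$ otherwise. Then \eqref{eq:standing} holds and
\[
  0\le\E\,m_N(J)\le N^{-3/2}\sum_{i,j}\E|J_{i,j}|\le N^{-3/2}(1+\log N)^2\to0 .
\]
Now let $Y$ be standard Gaussian and $k=\lfloor N/2\rfloor$. Occupy every site $j\le k$, and occupy a site $i>k$ exactly when $\sum_{j\le k}Y_{i,j}>0$. This configuration depends only on the couplings with $j\le k<i$, so all other terms of $H$ have mean zero. Therefore
\[
  \E\,m_N(Y)\ge N^{-3/2}(N-k)\sqrt{\frac{k}{2\pi}}\to\frac1{4\sqrt\pi}>0 .
\]

\subsection{The diluted case}

The sparse matrices of \cite[Remark 2.1]{IST} are covered directly. Let $\xi$ have a fixed law with mean zero and variance one. Let $J_{i,j}$ be a copy of $\xi/\sqrt\rho$ with probability $\rho=\rho(N)$ and $0$ otherwise, where $\rho N\to\infty$. By dominated convergence,
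\[
  L_N(J)=\E\big[\xi^2\min\big(1,|\xi|/\sqrt{\rho N}\big)\big]\to0,
\]
so \eqref{eq:univ} gives universality. Theorem~\ref{thm:self}(a) applies as it stands. If $\E|\xi|^3<\infty$, the bound in Theorem~\ref{thm:self}(b) holds with $\gamma=\rho^{-1/2}\E|\xi|^3=o(\sqrt N)$. It is still summable in $N$, so $\Delta_N\to0$ almost surely.

\section{Proofs}\label{sec:proofs}

We begin with the comparison lemma. Say that $f:\R^n\to\R$ has \emph{slopes in $[0,1]$} if raising any one coordinate by $t\ge0$ raises $f$ by an amount between $0$ and $t$. Such a function is Lipschitz, so $f(X)$ is integrable whenever $X$ is.

\begin{lemma}\label{lem:cx}
Let $X=(X_1,\dots,X_n)$ have independent integrable coordinates of mean zero, and let $f$ have slopes in $[0,1]$. For every convex $\varphi:\R\to[0,\infty)$,
\[
  \E\,\varphi\big(f(X)-\E f(X)\big)\le\E\,\varphi(X_1+\dots+X_n).
\]
\end{lemma}

\begin{proof}
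Subtracting a constant, assume $\E f(X)=0$.

Let $n=1$. The function $x-f(x)$ is continuous and $\E[X-f(X)]=0$, so $f(x_0)=x_0$ for some $x_0$. By the slope condition, $f(x)$ lies between $x_0$ and $x$ for every $x$. Let $a$ be the slope of a supporting line of $\varphi$ at $x_0$. The convex function $\varphi(t)-at$ is minimal at $x_0$, so it does not decrease as $t$ moves away from $x_0$. Hence
\[
  \varphi(f(x))-af(x)\le\varphi(x)-ax .
\]
Put $x=X$ and take expectations. The linear terms vanish, and the claim follows.

Let $n>1$ and $X'=(X_1,\dots,X_{n-1})$. The function $h(x')=\E f(x',X_n)$ has slopes in $[0,1]$, and $\E h(X')=0$. Then
\[
  \E\,\varphi(f(X))\le\E\,\varphi\big(h(X')+X_n\big)\le\E\,\varphi(X_1+\dots+X_{n-1}+X_n).
\]
The first inequality is the case $n=1$, applied conditionally on $X'$ to $f(X',\cdot)$ and $\varphi(h(X')+\cdot)$. The second is the induction hypothesis, applied conditionally on $X_n$ to $h$ and $\varphi(\cdot+X_n)$.
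\end{proof}

\subsection{Proof of Theorem~\ref{thm:self}}\label{sec:proof_self}

Since $\eta_i\eta_j\in\{0,1\}$, the function $f(x)=\max_\eta\sum_{i,j}x_{i,j}\eta_i\eta_j$ has slopes in $[0,1]$. Lemma~\ref{lem:cx} with $X=N^{-3/2}J$ is \eqref{eq:domination}.

(a) The choice $\varphi(t)=t^2$ gives $\E\Delta_N^2\le\E S_N^2=1/N$. Convergence in probability follows from Chebyshev's inequality.

(b) Take $\varphi(t)=|t|^3$. Its second derivative $6|t|$ is $6$-Lipschitz, so Taylor's formula gives
\[
  |t+x|^3\le|t|^3+3t|t|x+3|t|x^2+|x|^3 .
\]
Add up the $N^2$ couplings one at a time. Each partial sum $T$ is independent of the next coupling and has $\E|T|\le(\E T^2)^{1/2}\le N$. So each step raises the third absolute moment by at most $3N+\gamma$, and
\[
  \E|\Delta_N|^3\le\E|S_N|^3\le N^{-9/2}\,N^2(3N+\gamma).
\]
For fixed $\gamma$ this is summable in $N$. Then $\sum_N|\Delta_N|^3<\infty$ almost surely, and so $\Delta_N\to0$ almost surely.

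(c) The choice $\varphi(t)=e^{st}$ gives $\E e^{s\Delta_N}\le\E e^{sS_N}\le e^{s^2/(2N)}$. By Markov's inequality with $s=\pm Nz$, each of the two tails has probability at most $e^{-Nz^2/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}\label{sec:proof_univ}

We follow the replacement scheme of \cite{Cha}, and may take $J$ and $Y$ independent. Set $L=\max\{L_N(J),L_N(Y)\}$, $\beta=L^{-1/3}\ge1$ and $Z(J)=\sum_\eta e^{\beta H(J,\eta)}$. The sum has $2^N$ terms, so
\begin{equation}\label{eq:softmax}
  0\le\frac{\log Z(J)}{\beta N}-m_N(J)\le\frac{\log2}{\beta}.
\end{equation}

Freeze all couplings but one, call that one $x$, and put $u=\beta x/\sqrt N$. Since $\eta_i\eta_j\in\{0,1\}$, we have
\[
  \log Z=\ell(u):=\log(A+Be^u),
\]
where $A,B>0$ depend only on the frozen couplings. Here $0<\ell'<1$ and $\ell''=\ell'(1-\ell')$. Thus $0<\ell''\le\frac14$ and $|\ell'''|=|1-2\ell'|\,\ell''\le\frac14$, which gives $|\ell''(v)-\ell''(0)|\le\frac14\min(1,|v|)$ for all $v$. By Taylor's formula and $\beta\ge1$,
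\[
  \Big|\ell(u)-\ell(0)-\ell'(0)u-\tfrac12\ell''(0)u^2\Big|
  \le\frac{u^2}{8}\min(1,|u|)
  \le\frac{\beta^3}{8N}\,x^2\min\Big(1,\frac{|x|}{\sqrt N}\Big).
\]

Now turn $J$ into $Y$ one entry at a time. Given the frozen couplings, the Taylor polynomial has the same expectation for $x=J_{i,j}$ as for $x=Y_{i,j}$, so only the remainders contribute. Summing them over the $N^2$ steps,
\[
  |\E\log Z(J)-\E\log Z(Y)|
  \le\frac{\beta^3N}{8}\big(L_N(J)+L_N(Y)\big)\le\frac N4 .
\]
Together with \eqref{eq:softmax}, this yields
\[
  |\E\,m_N(J)-\E\,m_N(Y)|\le\frac{\log2+1/4}{\beta}\le L^{1/3},
\]
which is \eqref{eq:univ}. Part (a) follows because $L_N(J)\le K/\sqrt N+g(K)$ for every $K>0$, and likewise for $Y$. Part (b) follows because $L\le\gamma/\sqrt N$. \qed

\subsection{Proof of Corollary~\ref{cor:as}}\label{sec:proof_cor}

By \eqref{eq:domination} we only have to estimate a sum of independent variables, and the classical truncation used for complete convergence (cf.\ \cite{BK}) does this. Let $\xi$ have the law of the couplings. Split each coupling according to whether its modulus is at most $N^{3/2}$ or larger, and center both parts. This gives $S_N=U_N+V_N$ with
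\[
  \E U_N^4\le\frac3{N^2}+\frac{16}{N^4}\E\big[\xi^4;\,|\xi|\le N^{3/2}\big],
  \qquad
  \E|V_N|\le2\sqrt N\,\E\big[|\xi|;\,|\xi|>N^{3/2}\big].
\]
For $r>0$ we have $\sum_{N\ge r}N^{-4}\le2r^{-3}$ and $\sum_{N<r}\sqrt N\le r^{3/2}$. Taking $r=|\xi|^{2/3}$ and using $\E\xi^2=1$, we see that both bounds are summable in $N$.

Fix $\varepsilon>0$. The convex function $\varphi(t)=\max(|t|-\varepsilon,0)$ satisfies $\varphi(u+v)\le\varepsilon^{-3}u^4+|v|$. Hence
\[
  \varepsilon\Prob(|\Delta_N|>2\varepsilon)
  \le\E\,\varphi(\Delta_N)\le\E\,\varphi(S_N)
  \le\varepsilon^{-3}\E U_N^4+\E|V_N| .
\]
The right side is summable, and the Borel--Cantelli lemma completes the proof. \qed

\section{Conclusions and open problems}\label{sec:conclusions}

For independent centered couplings, self-averaging of the optima of QUBO reduces to estimates for the sum of the couplings. The quadratic structure plays no role in this reduction. Lemma~\ref{lem:cx} applies to the maximum of a linear form over any nonempty family of $0$--$1$ vectors, so Theorem~\ref{thm:self} and Corollary~\ref{cor:as} remain true when $\eta$ is restricted to a nonempty deterministic set, for instance by fixing the number of particles.

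We leave two questions open. A positive temperature enters our arguments only in Section~\ref{sec:proof_univ}, and we do not know an equally short proof of universality that works with the optimum itself. Nor do we know whether the rate $N^{-1/6}$ can be improved when nothing beyond \eqref{eq:standing} and bounded third moments is assumed.

\end{document}
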